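# A Short Proof of the Sample Bound for Uniformity Testing of Mallows Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing whether rankings of $m$ items are uniform or come from a Mallows model with an unknown central ranking. The main theorem of Busa-Fekete, Fotakis and Zampetakis (NeurIPS 2021) states that a test based on a random pairing of the items needs $O(\mu^{-2}\sqrt{\ln(1/\delta)/m})$ samples, up to rounding. Here $\delta$ is the error probability and $\mu$ measures the bias of distant pairs. We give a short, self-contained proof for the same test, threshold and sample size. It exposes the pairs one at a time and uses a single property of the model: exchanging two wrongly ordered items increases the probability of a ranking by a factor of at least $1/\phi$, where $\phi$ is the spread parameter.

## 1 Introduction

A first question about a collection of rankings is whether it shows any preference at all. The domain has size $m!$, so this question is tractable only against structured alternatives. Busa-Fekete, Fotakis and Zampetakis [3] answered it for Mallows alternatives. Their test, UNIF, pairs the items at random and adds up the squared vote margins of the pairs. Its guarantee is their main result [3, Theorem 5].

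Their analysis of the alternative has several stages. It derives independence of the pairs from a decomposition of the model into truncated geometric variables, and it uses a formula for pairwise marginals. It then proves a concentration bound for the pairing, reduces to a worst case with two kinds of pairs, and bounds the mean and variance of each kind. A second concentration bound and a union bound finish the argument.

We replace these stages by one conditional estimate, multiplied over the pairs. The only probabilistic result imported, beyond the Markov and Cauchy–Schwarz inequalities, is Hoeffding's lemma. The contributions are as follows.

- We prove the guarantee of UNIF with the constants of [3], throughout the range in which [3] derives its bound (Subsection 4.1).
- We show that the bound cannot persist as $\delta\to0$ with $m$ fixed, and we cover all remaining values of $\delta$ by pooling runs (Subsection 4.2).
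- We note that the same proof handles the locally private test with public randomness (Section 5).

## 2 Related Work

The closest work is [3], which contains the only earlier proof of the theorem that we know. The test is theirs. So is the observation that each of the first $m/4$ random pairs is far apart in the central ranking with probability at least $1/2$.

Two assertions in [3, Appendix B] do not hold as stated, and we use neither. Take the identity as central ranking.

- Items at distance $q$ are said to be correctly ordered with probability $1/(1+\phi^q)$. For $m=3$, $q=2$ and $\phi=1/2$, the probability is $16/21<4/5$.
- The statistics of disjoint pairs are said to be independent. Take $m=4$, two samples and $\phi\to0$. The margins of $\{1,3\}$ and $\{2,4\}$ each vanish with probability $O(\phi^2)$. Both vanish on the samples $1234$ and $3142$, which have probability $\Theta(\phi^3)$.

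The exact pairwise marginals go back to Mallows [6]. Liu and Moitra [5, Claim 3.12] bound them through the insertion procedure, along which they also run martingale arguments. Our Claim 3 differs in that it survives conditioning on the positions of other items. Its starting point is a standard fact about transpositions that underlies the Bruhat order [2].

Claim 4 uses standard tools. Bounds of this kind for fair signs appear in Achlioptas [1], the Gaussian linearization is folklore, and Maurer [7] treats lower tails through $e^{-t}\le1-t+t^2/2$.

## 3 The Mallows Model and Testing

**The Mallows Model.** Let $m\ge2$. The Kendall distance $d_K(\pi,\pi^*)$ counts the item pairs that two rankings order differently. For $\phi\in[0,1]$, the model $\mathcal M_{\phi,\pi^*}$ gives $\pi$ a probability proportional to $\phi^{d_K(\pi,\pi^*)}$, with $0^0=1$. It is uniform when $\phi=1$.

**Uniformity Testing.** The samples are independent. Under $H_0$ they are uniform. Under $H_1$ they come from an unknown $\mathcal M_{\phi,\pi^*}$ at total variation distance more than $\epsilon$ from uniform. An *$(\epsilon,\delta)$-test* errs with probability at most $\delta$ in each case. We assume that $H_1$ is nonempty, since otherwise one can always accept. As in [3], put

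$$
\phi_\epsilon=\sup\{\phi: d_{TV}(\mathcal M_{\phi,\pi^*},\mathcal M_{1,\pi^*})>\epsilon\},\qquad
\mu=\frac{1-\phi_\epsilon^{m/8}}{1+\phi_\epsilon^{m/8}}.
$$

Neither quantity depends on $\pi^*$. Every alternative has $\phi\le\phi_\epsilon$, and continuity at $\phi=1$ gives $\mu>0$.

## 4 Non-Private Uniformity Testing

### 4.1 The Random Pairing Test

Let $X_{ab}(\pi)$ be $1$ if $a$ precedes $b$ in $\pi$, and $-1$ otherwise. For even $m$, the test below is Algorithm 2 of [3], with the sample size left as a parameter.

**Algorithm 1** UNIF

1. Choose $n=\lfloor m/2\rfloor$ disjoint pairs $\{a_i,b_i\}$ of items uniformly at random.
2. Draw samples $\pi_1,\dots,\pi_k$.
3. Compute $Y_i=\frac1k\big(\sum_{\ell=1}^kX_{a_ib_i}(\pi_\ell)\big)^2$ and $Y=\sum_{i=1}^nY_i$.
4. Accept if $Y<n+2\sqrt{m\ln(1/\delta)}$. Otherwise reject.

Under $H_0$, each $Y_i$ has mean $1$. Under $H_1$, whatever has been revealed about earlier pairs, the next pair is biased towards its central order. The bias is controlled by the number of *unrevealed* items between its two members. This raises the conditional mean of $Y_i$, so independence between pairs is unnecessary.

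**Theorem 1.** *Let $\epsilon>0$ and $\delta\in(0,1)$, and suppose that $x=\sqrt{\ln(1/\delta)/m}\le1/4$. Algorithm 1 is an $(\epsilon,\delta)$-test whenever*

$$
(k-1)\mu^2\ge\frac{80x}{1-x}.\tag{1}
$$

*In particular, it suffices to take*

$$
k=1+\left\lceil\frac{107}{\mu^2}\sqrt{\frac{\ln(1/\delta)}{m}}\right\rceil.
$$

Appendix A contains the proof.

To compare with [3], put $y=\sqrt{\ln(2/\delta)/m}>x$. The parameter $m_1$ of [3] equals $m(1-2y)/8$. The last step of the proof there assumes $m_1\ge\ln(2/\delta)$, which is equivalent to $y\le1/4$. The sample size prescribed there satisfies

$$
(k-1)\mu^2\ge\frac{10\sqrt{m\ln(2/\delta)}}{m_1}=\frac{80y}{1-2y},
$$

which implies (1). Thus Theorem 1 covers that whole range with the original constants.

### 4.2 Arbitrarily Small Error Probability

Some restriction on $\delta$ is unavoidable, although the statement of [3, Theorem 5] leaves it implicit. With $k$ samples, the rejection probability of any test under any distribution is at most $(m!)^k$ times its rejection probability under $H_0$. Hence $1-\delta\le(m!)^k\delta$. For fixed $m$ and $\epsilon$, the sample size must therefore grow at least linearly in $\ln(1/\delta)$.

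Outside the range of Theorem 1, it is enough to add up the statistics of several runs. The following is proved in Appendix B.

**Corollary 2.** *For all $m\ge2$, $\epsilon>0$ and $\delta\in(0,1)$, there is an $(\epsilon,\delta)$-test whose sample size is at most*

$$
2+O\left(\frac1{\mu^2}\left(\sqrt{\frac{\ln(1/\delta)}m}+\frac{\ln(1/\delta)}m\right)\right).
$$

## 5 Uniformity Test with Local Differential Privacy

In the locally private test of [3] with a public pairing, each reported sign is multiplied by an independent sign of mean $\eta=(e^\gamma-1)/(e^\gamma+1)$, where $\gamma=2\epsilon_0/m$. The privacy loss is at most $n\gamma\le\epsilon_0$, and the distribution under $H_0$ is unchanged.

Under $H_1$, follow Appendix A and expose the noise of each pair together with its positions. Every conditional mean of a sign is then multiplied by $\eta$. So Theorem 1 holds with $\eta\mu$ in place of $\mu$, which is the public-randomness bound of [3, Theorem 7].

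## 6 Conclusion and Future Work

The guarantee of the random pairing test follows from a conditional bias bound and one pass over the pairs. We have not addressed whether its joint dependence on $m$, $\mu$ and $\delta$ is optimal. It would also be interesting to apply the same exposure argument to the centrally private test of [3].

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4):671–687, 2003.

[2] A. Björner and F. Brenti. *Combinatorics of Coxeter Groups*, Chapter 2. Springer, 2005.

[3] R. Busa-Fekete, D. Fotakis, and M. Zampetakis. Private and non-private uniformity testing for ranking data. In *NeurIPS*, 2021.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[5] A. Liu and A. Moitra. Robust voting rules from algorithmic robust statistics. arXiv:2112.06380, 2021.

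[6] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44:114–130, 1957.

[7] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), Article 15, 2003.

## A Proof of Theorem 1

The test is invariant under relabeling, so let the central ranking be $1,2,\dots,m$. We first bound the conditional bias of one pair.

**Claim 3.** *Let $a<b$, and let $C\subseteq\{a+1,\dots,b-1\}$ have $r$ elements. Let $E$ be an event of positive probability determined by the positions of the items outside $C\cup\{a,b\}$. Then*

$$
\mathbb E[X_{ab}\mid E]\ge\frac{1-\phi^{1+r/2}}{1+\phi^{1+r/2}}\ge0.
$$

*Proof.* Exchanging two wrongly ordered items lowers $d_K$ by at least one. Indeed, their own inversion disappears, an item positioned between them forms no more inversions with them than before, and all other items are unaffected.

Fix the positions of all items outside $C\cup\{a,b\}$, and fix the relative order of $C$. Read the $r+2$ free positions from left to right, writing $\circ$ for an item of $C$. For nonnegative integers with $u+v+w=r$, denote the probabilities of the resulting rankings by

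$$
p(u,v,w)=\mathbb P[\circ^u\,a\circ^v b\,\circ^w],\qquad
q(u,v,w)=\mathbb P[\circ^u\,b\circ^v a\,\circ^w].
$$

In the second word, move $a$ left by $v+1$ steps and then $b$ right by $w$ steps. Alternatively, move $b$ right by $v+1$ steps and then $a$ left by $u$ steps. Each step exchanges two wrongly ordered items, so

$$
q(u,v,w)\le\phi^{v+w+1}p(u,w,v),\qquad
q(u,v,w)\le\phi^{u+v+1}p(v,u,w).
$$

The two exponents add up to at least $r+2$. Taking the geometric mean and applying AM–GM gives

$$
q(u,v,w)\le\phi^{1+r/2}\,\frac{p(u,w,v)+p(v,u,w)}2.
$$

Sum over $(u,v,w)$ and over all the fixed choices compatible with $E$. This gives $\mathbb P[X_{ab}=-1,E]\le\phi^{1+r/2}\,\mathbb P[X_{ab}=1,E]$, which is the claim. □

Next we bound the exponential moments of one squared margin.

**Claim 4.** *Let $S=k^{-1/2}\sum_{\ell=1}^kX_\ell$, where the $X_\ell\in\{-1,1\}$ are independent. For $0\le\lambda\le1/4$:*

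1. *If all $X_\ell$ have mean zero, then $\mathbb Ee^{\lambda S^2}\le e^{\lambda+2\lambda^2}$.*
2. *For arbitrary means, $\mathbb Ee^{-\lambda S^2}\le e^{-(\lambda-4\lambda^2)\mathbb E[S^2]}$.*

*Proof.* Write $S=A+W$ with $A=\mathbb ES$. Hoeffding's lemma [4] states that $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2/2}$ for $X\in[-1,1]$ and real $t$. By independence, $\mathbb Ee^{tW}\le e^{t^2/2}$.

For part 1 we have $S=W$. With an independent standard normal $G$,

$$
\mathbb Ee^{\lambda S^2}=\mathbb Ee^{\sqrt{2\lambda}\,GS}\le\mathbb Ee^{\lambda G^2}=(1-2\lambda)^{-1/2}\le e^{\lambda+2\lambda^2}.
$$

For part 2, let $V=\mathbb EW^2$. Each $X_\ell-\mathbb EX_\ell$ has variance $v_\ell\le1$ and absolute value at most $2$, so

$$
\mathbb EW^4\le\frac1{k^2}\Big(4\sum_\ell v_\ell+3\sum_{\ell\ne j}v_\ell v_j\Big)\le\frac{3k+1}{k}\,V\le4V.
$$

Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, it follows that $\mathbb Ee^{-2\lambda W^2}\le e^{-2\lambda V+8\lambda^2V}$. By Cauchy–Schwarz,

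$$
\mathbb Ee^{-\lambda S^2}\le e^{-\lambda A^2}\big(\mathbb Ee^{-4\lambda AW}\cdot\mathbb Ee^{-2\lambda W^2}\big)^{1/2}\le e^{-(\lambda-4\lambda^2)(A^2+V)}.\qquad\square
$$

*Proof of Theorem 1.* The threshold of the test is $T=n+2mx$, and $\delta=e^{-mx^2}$.

**Null hypothesis.** Fix the pairing. Exchanging the members of one pair in one sample preserves the uniform distribution and flips only that sign. Hence all $nk$ signs are independent and fair. By Markov's inequality and Claim 4(1),

$$
\mathbb P[Y\ge T]\le\mathbb Ee^{x(Y-T)}\le e^{2nx^2-2mx^2}\le e^{-mx^2}.\tag{2}
$$

**Alternative hypothesis.** If $m$ is odd, condition on which item is unpaired and set it aside. The value of $Y$ does not depend on the order or orientation of the pairs. We may therefore let $a_i$ be the smallest item not in the first $i-1$ pairs, and $b_i$ its partner. Let $\mathcal F_i$ record the first $i$ pairs and the positions of their members in every sample. Then $Y_1,\dots,Y_i$ are determined by $\mathcal F_i$.

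Fixing $\mathcal F_{i-1}$ places one constraint on the pairing and a separate constraint on each sample. Conditionally, the pairing and the $k$ samples thus remain mutually independent, and $b_i$ is uniform among the $2(n-i)+1$ remaining items other than $a_i$. Let $C_i$ be the set of remaining items strictly between $a_i$ and $b_i$. Its size is conditionally uniform on $\{0,\dots,2(n-i)\}$.

Let $I_i$ indicate the event $|C_i|+2\ge m/4$. We have $|C_i|\ge n-i$ with conditional probability at least $1/2$. Also $\lceil m/4\rceil\le n$, and $n-i+2\ge m/4$ for $i\le\lceil m/4\rceil$. Therefore

$$
\mathbb P[I_i=1\mid\mathcal F_{i-1}]\ge\tfrac12\qquad\text{for }i\le\lceil m/4\rceil.\tag{3}
$$

Now condition on $b_i$ as well. The signs $X_{a_ib_i}(\pi_\ell)$, for $\ell=1,\dots,k$, are independent. By Claim 3 with $C=C_i$, and since $\phi\le\phi_\epsilon$, each has mean at least $\mu I_i$. Expanding the square gives

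$$
\mathbb E[Y_i\mid\mathcal F_{i-1},b_i]\ge1+(k-1)\mu^2I_i.
$$

Put $\lambda=x/4$ and $\kappa=\lambda-4\lambda^2=x(1-x)/4$. Condition (1) says that $\kappa(k-1)\mu^2\ge20x^2$, so Claim 4(2) yields

$$
\mathbb E[e^{-\lambda Y_i}\mid\mathcal F_{i-1}]\le e^{-\kappa}\,\mathbb E[e^{-20x^2I_i}\mid\mathcal F_{i-1}].\tag{4}
$$

The last factor is always at most $1$. For $i\le\lceil m/4\rceil$, by (3) and $x\le1/4$, it is at most

$$
\frac{1+e^{-20x^2}}2=e^{-10x^2}\cosh(10x^2)\le e^{-10x^2+50x^4}\le e^{-13x^2/2}.
$$

Applying (4) for $i=n,\dots,1$ gives $\mathbb Ee^{-\lambda Y}\le e^{-\kappa n-13mx^2/8}$. By Markov's inequality and $n\le m/2$,

$$
\mathbb P[Y<T]\le\mathbb Ee^{\lambda(T-Y)}\le\exp\Big(\frac{nx^2}4+\frac{mx^2}2-\frac{13mx^2}8\Big)\le e^{-mx^2}.\tag{5}
$$

Both error probabilities are at most $\delta$. □

## B Proof of Corollary 2

*Proof.* Let $L=\ln(1/\delta)$. If $16L\le m$, apply Theorem 1. Otherwise put

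$$
R=\lceil16L/m\rceil,\qquad x=\tfrac14,\qquad T=n+2mx,\qquad k=1+\lceil27/\mu^2\rceil,
$$

so that (1) holds. Compute $Y$ in $R$ independent runs, each with a fresh pairing and $k$ fresh samples. Reject if the total is at least $RT$.

The exponential moment bounds in (2) and (5) use only $x\le1/4$, $T=n+2mx$ and (1). They multiply over independent runs, so each error probability is at most $e^{-Rm/16}\le\delta$. The number of samples is $Rk\le(32L/m)(29/\mu^2)$. □
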